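\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\cp}{Cap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\numberwithin{equation}{section}

\begin{document}
\title{When Slowly Cooled L\'evy Flights Can Fail to Converge:\\
A Capacity Criterion for $1<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a symmetric stable process on the line with index $\alpha\in(1,2)$, and let $U$ be a smooth potential whose force points inwards and grows faster than some power $|x|^{1+c}$, $c>0$. Consider the slowly cooled particle $dZ(t)=-U'(Z(t-))dt+(\lambda+t)^{-\theta}dL(t)$, $0<\theta<1/\alpha$. Pavlyukevich showed that $Z(t)$ converges in law if $U$ has no degenerate critical points. We determine how far this assumption can be relaxed. Convergence holds for all such potentials with degenerate critical points in a given compact set $E$ if and only if $E$ has zero capacity in the Sobolev space $W^{2(\alpha-1)/3,\,3/2}(\R)$. The critical Hausdorff dimension is $2-\alpha$. At this dimension we construct a $C^\infty$ potential in which, for every slow cooling rate, almost all of the probability moves back and forth between two locations forever.
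\end{abstract}

PACS numbers: 05.40.Fb, 02.50.Ey, 02.50.Ga

\section{Introduction}

In this paper we ask whether a L\'evy particle which is slowly cooled in a smooth confining potential must approach a limiting distribution. The question comes from simulated annealing with heavy-tailed steps, proposed by Szu and Hartley \cite{SH87}. Its continuous-time version
\begin{equation}\label{eq:Z}
Z(t)=x_0-\int_0^tU'(Z(u-))\,du+\int_0^t\frac{dL(u)}{(\lambda+u)^\theta},\qquad \lambda>0,\ x_0\in\R,
\end{equation}
with a symmetric $\alpha$-stable process $L$, was analysed by Pavlyukevich \cite{Pav07,Pav08}. He found that for $\theta<1/\alpha$ the law of $Z(t)$ converges to a measure on the local minima of $U$. This measure is computed from the positions of the minima and maxima alone. The depths of the wells play no role, and the limit can be used to explore the geometry of an unknown potential.

This theorem assumes that all critical points are non-degenerate, so that there are finitely many wells. The metastability theory at constant small temperature \cite{IP08,HP15} and its applications to stochastic gradient descent \cite{SSG19,WOR22} also work with finitely many attractors. Since the limit ignores depths, a very shallow ripple counts as much as a deep well of the same shape. It is therefore unclear what happens when ripples accumulate. To our knowledge neither a convergence criterion nor a counterexample has been given for $1<\alpha<2$.

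We show that for these $\alpha$ convergence can fail for a $C^\infty$ potential, at all slow cooling rates simultaneously. We also characterise the compact sets on which degeneracy is always harmless: they are the null sets of a non-linear capacity of dimension $2-\alpha$. The positive half follows from a stability inequality for the limit law whose constant does not depend on the number of wells.

The exponent $2-\alpha$ can be guessed as follows. At low temperature, an interval of length $\ell$ on which $U'$ keeps its sign sweeps the particle in one direction. In the natural clock of the noise, the particle falls into it at a rate of order $\ell\cdot\ell^{-\alpha}$, and each time it is displaced by about $\ell$. The interval thus acts as a pump of strength $\ell^{2-\alpha}$. For $\alpha>1$, intervals of negligible total length can form a strong pump. We arrange successive generations of pumps to work in alternating directions, and make each generation so shallow that it is felt only much later than the previous one.

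Alternation of scales is the mechanism behind chaotic temperature dependence of Gibbs measures \cite{vER07,CH10}; see \cite{Gwo26} for a recent instance in optimal transport. In those works the objects of interest are given by a Gibbs formula or a variational principle, which we do not have here. Our capacity was linked to signed Riesz kernels by Mateu, Prat and Verdera \cite{MPV05}, and we use the symmetrisation of these kernels from \cite{Pra04}, which goes back to Melnikov. For the stability inequality we pass to the half-plane, as in \cite{CS07}, and study the argument of a Riesz field. This imitates the classical use of the argument of a Cauchy transform for interlacing sequences \cite{Ker98}. Our argument is not harmonic, and we estimate it by the test function method developed for removable singularities \cite{BP84,MV01}.

\section{Object of study and results}

\subsection{L\'evy flights}

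Throughout, $1<\alpha<2$, and $L$ is the symmetric L\'evy process with jump measure $\nu(dy)=|y|^{-1-\alpha}dy$ and no Gaussian part. For smooth $f$ with bounded $f'$ and $f''$, its generator is
\[
Af(x)=\int[f(x+y)-f(x)-yf'(x)]\,\nu(dy)=Bf'(x),
\]
where
\begin{equation}\label{eq:B}
Bp(x)=\frac1\alpha\int_0^\infty\frac{p(x+u)-p(x-u)}{u^\alpha}\,du
=\frac1\alpha\,\mathrm{p.v.}\!\int\Phi(y-x)p(y)\,dy,\qquad \Phi(z)=\frac{z}{|z|^{1+\alpha}}.
\end{equation}
Since $1<\alpha<2$,
\begin{equation}\label{eq:Bbound}
\|Bp\|_\infty\le C(\|p\|_\infty+\|p'\|_\infty).
\end{equation}
For a suitable $c_\alpha>0$, the function $g(x)=c_\alpha|x|^{\alpha-1}$ is the fundamental solution, $Ag=\delta_0$. Its derivative $k=g'$ is a positive multiple of $\sgn(x)|x|^{\alpha-2}$. For a compactly supported measure $\mu$ we write $T\mu=k*\mu$. Thus $BTv=v$ for $v\in C_c^\infty$.

\subsection{External potential}

We call $U\in C^\infty(\R)$ \emph{admissible} if $U'(x)\sgn x>|x|^{1+c}$ for some $c>0$ and all large $|x|$. The sets
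\[
\Crit U=\{U'=0\},\qquad \Deg U=\{U'=U''=0\}
\]
are then compact. If $\Deg U$ is empty, we call $U$ a \emph{Morse potential}. By \emph{slow cooling} we mean \eqref{eq:Z} with any $\theta\in(0,1/\alpha)$, $\lambda>0$ and $x_0\in\R$. A \emph{limit law of $U$} is a weak limit of the laws of $Z(t_n)$, for some slow cooling and some $t_n\to\infty$.

Subtracting the noise turns \eqref{eq:Z} into an ordinary differential equation. Hence there is a unique global solution, and solutions with the same noise and initial point obey the comparison principle
\begin{equation}\label{eq:comp}
U_1'\ge U_2'\quad\Longrightarrow\quad Z_1(t)\le Z_2(t),\quad t\ge0.
\end{equation}

A Morse potential has finitely many minima $m_i$ and maxima $s_i$, with $-\infty=s_0<m_1<s_1<\dots<m_n<s_n=+\infty$. Consider the Markov chain on the minima with jump rates
\begin{equation}\label{eq:q}
q_{ij}=\int_{s_{j-1}}^{s_j}\frac{dy}{|y-m_i|^{1+\alpha}},\qquad i\ne j,
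\end{equation}
and let $\pi^U=\sum_i\pi^U_i\delta_{m_i}$ be its invariant distribution. We use the following known result.

\begin{theorem}[Morse potentials, \cite{Pav07,Pav08}]\label{th:morse}
If $U$ is a Morse potential, then under every slow cooling the law of $Z(t)$ converges weakly to $\pi^U$.
\end{theorem}

\subsection{Capacity}

For a compact set $E\subset\R$ put
\[
\cp E=\inf\mathcal N(\eta),\qquad
\mathcal N(\eta)=\int|\eta|^{3/2}dx+\iint\frac{|\eta(x)-\eta(y)|^{3/2}}{|x-y|^{\alpha}}\,dx\,dy,
\]
the infimum being over $\eta\in C_c^\infty$ with $0\le\eta\le1$ and $\eta=1$ near $E$. This is the capacity of $W^{2(\alpha-1)/3,\,3/2}(\R)$. It is comparable to the Bessel capacity with the same indices. By Wolff's inequality \cite[Sections 4.4 and 4.5]{AH96}, $\cp E>0$ if and only if $E$ carries a probability measure $\mu$ with
\[
\int\!\!\int_0^1\Big(\frac{\mu([x-r,x+r])}{r^{2-\alpha}}\Big)^2\frac{dr}r\,\mu(dx)<\infty .
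\]
By Fubini's theorem this condition is equivalent to
\begin{equation}\label{eq:wolff}
\iiint\diam\{x_1,x_2,x_3\}^{-2(2-\alpha)}\,\mu(dx_1)\mu(dx_2)\mu(dx_3)<\infty .
\end{equation}

We recall from \cite[Chapter 5]{AH96} that sets of finite $(2-\alpha)$-dimensional Hausdorff measure have zero capacity, and that sets of dimension greater than $2-\alpha$ have positive capacity. Let $E_\gamma$ be a symmetric Cantor set whose $n$-th generation, for large $n$, consists of $2^n$ intervals of length $(n^\gamma2^{-n})^{1/(2-\alpha)}$. It has dimension $2-\alpha$, and $\cp E_\gamma>0$ if and only if $\gamma>1/2$.

\subsection{Slow cooling in a degenerate potential}

For probability measures with distribution functions $F_1$ and $F_2$, let $d_W=\int|F_1-F_2|\,dx$ be their Wasserstein distance. Our first result bounds the effect of an arbitrary change of the force on a small set.

\begin{theorem}[stability]\label{th:stab}
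Let $1<\alpha<2$, and let $U_1,U_2$ be admissible potentials with all critical points in $(-R,R)$. Then $\mathbf P(|Z_i(t)|\ge R)\to0$, $i=1,2$, under every slow cooling. Any limit laws $\pi^1$ of $U_1$ and $\pi^2$ of $U_2$ satisfy
\begin{equation}\label{eq:stab}
d_W(\pi^1,\pi^2)\le C\,\cp\{x:U_1'(x)U_2'(x)\le0\},
\end{equation}
where $C$ depends only on $\alpha$ and $R$.
\end{theorem}

The next two theorems form the criterion.

\begin{theorem}[zero capacity, convergence]\label{th:conv}
Let $1<\alpha<2$, and let $U$ be admissible with $\cp(\Deg U)=0$. Then $Z(t)$ converges in law under every slow cooling. The limit depends only on $\alpha$ and on the function $\sgn U'$.
\end{theorem}

\begin{theorem}[positive capacity, no convergence]\label{th:div}
Let $1<\alpha<2$, and let $E$ be compact with $\cp E>0$. Then there is an admissible potential with $\Deg U\subset E$ such that $Z(t)$ does not converge in law for any $\theta\in(0,1/\alpha)$, $\lambda>0$ and $x_0\in\R$.
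\end{theorem}

Already at the critical dimension, the oscillation can involve almost all of the mass.

\begin{theorem}[critical dimension, oscillation]\label{th:osc}
Let $1<\alpha<2$ and $0<\delta<1/2$. There is an admissible potential whose critical set lies in $(-1,1)$ and has Hausdorff dimension $2-\alpha$, such that under every slow cooling
\[
\limsup_{t\to\infty}\mathbf P(|Z(t)-1|<\delta)\ge1-\delta
\quad\text{and}\quad
\limsup_{t\to\infty}\mathbf P(|Z(t)+1|<\delta)\ge1-\delta .
\]
\end{theorem}

Theorems \ref{th:stab} and \ref{th:conv} are proved in Section \ref{s:conv}. Section \ref{s:tools} prepares the construction, and Section \ref{s:div} proves Theorems \ref{th:div} and \ref{th:osc}.

\section{Convergence in the zero capacity regime}\label{s:conv}

\subsection{The field of the limit law}

Let $U$ be a Morse potential and $\kappa=\alpha-1\in(0,1)$. For complex $z=x+iy$ set
\[
V(z)=\sum_j\pi^U_j\,\Phi(z-m_j).
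\]
In the half-plane $\mathbb H=\{y>0\}$ we have $\operatorname{Im}V>0$, so $\psi=\arg V\in(0,\pi)$ is smooth there.

\begin{lemma}\label{l:field}
At every real $x\notin\Crit U$, the number $V(x)$ is non-zero and has the sign of $U'(x)$. In $\mathbb H$,
\begin{equation}\label{eq:pde}
\Delta\psi-\kappa\,\partial_x\Big(\frac{\sin^2\psi}{y}\Big)+\kappa\,\partial_y\Big(\frac{\sin\psi\cos\psi}{y}\Big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The stationary chain \eqref{eq:q} crosses a maximum $s_l$ equally often in both directions:
\[
\sum_{j\le l}\pi^U_j(s_l-m_j)^{-\alpha}=\sum_{j>l}\pi^U_j(m_j-s_l)^{-\alpha}.
\]
This says that $V(s_l)=0$. On the real line, $V$ is strictly decreasing between consecutive minima, negative to the left of $m_1$ and positive to the right of $m_n$. The first claim follows.

We have $(\partial_x+i\partial_y)\overline\Phi=-\kappa|z|^{-1-\alpha}=-\kappa\operatorname{Im}\Phi/y$, and so $(\partial_x+i\partial_y)\overline V=-\kappa\operatorname{Im}V/y$. Divide by $\overline V=|V|e^{-i\psi}$ and separate real and imaginary parts:
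\[
\partial_x\ln|V|=-\psi_y-\frac\kappa y\sin\psi\cos\psi,\qquad
\partial_y\ln|V|=\psi_x-\frac\kappa y\sin^2\psi .
\]
Equality of the mixed derivatives gives \eqref{eq:pde}.
\end{proof}

\subsection{Two ordered Morse potentials}

\begin{lemma}\label{l:key}
Let $U_1,U_2$ be Morse potentials with critical points in $(-R,R)$ and with $U_1'\ge U_2'$. Let $\eta\in C_c^\infty$, $0\le\eta\le1$, equal $1$ near $\{U_1'U_2'\le0\}$. Then $d_W(\pi^{U_1},\pi^{U_2})\le C(\alpha,R)\,\mathcal N(\eta)$.
\end{lemma}

\begin{proof}
Let $V_j,\psi_j,F_j$ be the field, its argument and the distribution function of $\pi^{U_j}$. Write $d_W$ for the distance to be estimated, and put
\[
w=|\psi_1-\psi_2|\in[0,\pi),\qquad \Sigma=\psi_1+\psi_2,\qquad d\mathsf m=y^{-\alpha}dx\,dy .
\]

1.\ \emph{Behaviour at infinity.} By \eqref{eq:comp} and Theorem \ref{th:morse}, $F_1\ge F_2$. Integration by parts gives, for large $|z|$,
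\[
V_1(z)-V_2(z)=\int(F_1-F_2)(u)\,\partial_x\Phi(z-u)\,du=d_W\cdot\big(\partial_x\Phi(z)+\mathcal O(|z|^{-2-\alpha})\big).
\]
Also $V_j=\Phi\cdot(1+\mathcal O(|z|^{-1}))$, $\operatorname{Im}(\partial_x\Phi/\Phi)=\partial_x\arg z=-y/|z|^2$ and $d_W\le2R$. Hence
\begin{equation}\label{eq:far}
w=|\arg(V_1/V_2)|=d_W\cdot\Big(\frac{y}{|z|^2}+\mathcal O(|z|^{-2})\Big),
\end{equation}
with constants depending only on $\alpha$ and $R$.

2.\ \emph{A differential inequality.} Subtract the two equations \eqref{eq:pde} and use
\[
\sin^2\psi_1-\sin^2\psi_2=\sin(\psi_1-\psi_2)\sin\Sigma,\qquad
\tfrac12(\sin2\psi_1-\sin2\psi_2)=\sin(\psi_1-\psi_2)\cos\Sigma .
\]
The difference $f=\psi_1-\psi_2$ solves $\Delta f+\operatorname{div}(f\mathbf b)=0$ with the smooth vector field $\mathbf b=\frac\kappa y\frac{\sin f}{f}(-\sin\Sigma,\cos\Sigma)$. Kato's inequality $\Delta|f|\ge\sgn(f)\Delta f$ gives $\Delta w+\operatorname{div}(w\mathbf b)\ge0$ in distributions.

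Test this with $y^{1-\kappa}\chi$, where $0\le\chi\in C_c^\infty(\mathbb H)$. Moving the terms without derivatives of $\chi$ to the left, we get
\begin{equation}\label{eq:kato}
\kappa(1-\kappa)\int D\chi\,d\mathsf m\le\int w\,(2y|\nabla\chi|+y^2|\Delta\chi|)\,d\mathsf m,\qquad D=w+\sin w\cos\Sigma .
\end{equation}
The exponent $3/2$ in the capacity comes from the bound
\begin{equation}\label{eq:cubic}
D\ge w-\sin w\ge w^3/12 .
\end{equation}

3.\ \emph{The test function.} Fix a smooth probability density $\phi$ supported in $[-1,1]$. Let
\[
\zeta(x,y)=1-\int\eta(x-yu)\phi(u)\,du,\qquad \Gamma=y|\nabla\zeta|+y^2|\nabla\zeta|^2+y^2|\Delta\zeta| .
\]
Then $0\le\zeta\le1$. The functions $y\nabla\zeta$ and $y^2\Delta\zeta$ are convolutions of $\eta$ with kernels of mean zero, supported in $[-y,y]$ and bounded by $C/y$. Thus $\Gamma\le Cy^{-1}\int_{-y}^y|\eta(x+h)-\eta(x)|\,dh\le C$. By Jensen's inequality,
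\begin{equation}\label{eq:Gamma}
\int\Gamma^{3/2}d\mathsf m\le C\iint|\eta(x+h)-\eta(x)|^{3/2}\int_{|h|}^\infty\frac{dy}{y^{1+\alpha}}\,dx\,dh\le C\mathcal N(\eta).
\end{equation}

Take $\chi=\zeta^3\xi$ with $\xi=\xi_0(y/\eps)(1-\xi_0(|z|/N))$, where $\xi_0$ increases smoothly from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. The right side of \eqref{eq:kato} is at most
\begin{equation}\label{eq:three}
C\int w\zeta\Gamma\xi\,d\mathsf m+C\int_{\eps\le y\le2\eps,\ |z|\le2N}w\zeta\,d\mathsf m+C\int_{N\le|z|\le2N}\frac{wy}{N}\,d\mathsf m .
\end{equation}
The function $\zeta$ vanishes in a half-plane neighbourhood of $\{U_1'U_2'\le0\}$. Near any other real point, $V_1/V_2$ is smooth and is positive on the real axis by Lemma \ref{l:field}, so $w=\mathcal O(y)$ there. For fixed $N$ and fixed potentials, the second term of \eqref{eq:three} is therefore $\mathcal O(\eps^{2-\alpha})$. The third is $\mathcal O(N^{1-\alpha})$ by \eqref{eq:far}. By Young's inequality and \eqref{eq:cubic}, the first is at most half of the left side of \eqref{eq:kato} plus $C\int\Gamma^{3/2}d\mathsf m$. Letting $\eps\to0$ and then $N\to\infty$, and using \eqref{eq:Gamma}, we obtain
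\begin{equation}\label{eq:abs}
\int_{\mathbb H}D\zeta^3\,d\mathsf m\le C(\alpha)\,\mathcal N(\eta).
\end{equation}

4.\ Since $d_W\le2R$, we may assume $\mathcal N(\eta)\le1$. Then $1-\zeta\le Cy^{-2/3}$ by H\"older's inequality. If $N_0=N_0(\alpha,R)$ is large, then on the unit disc centred at $N_0(1+i)$ we have $\zeta\ge1/2$, $|\cos\Sigma|\le1/2$ and, by \eqref{eq:far}, $D\ge w/2\ge d_W/(8N_0)$. Restricting \eqref{eq:abs} to this disc proves the lemma.
\end{proof}

\subsection{General potentials}

\begin{proof}[Proof of Theorem \ref{th:stab}]
For small $\eps>0$ choose Morse potentials $U_-$ and $U_+$ with
\[
0\le U_-'-\max(U_1',U_2')\le\eps,\qquad 0\le\min(U_1',U_2')-U_+'\le\eps .
\]
To do so, smooth the maximum and the minimum, and shift them by small constants given by Sard's theorem. The set $\{U_-'U_+'\le0\}$ is contained in $\{\min(U_1',U_2')\le\eps,\ \max(U_1',U_2')\ge-\eps\}$. As $\eps\to0$, the latter compact sets decrease to $E=\{U_1'U_2'\le0\}\subset(-R,R)$.

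Fix a function $\eta$ from the definition of $\cp E$. For small $\eps$, Lemma \ref{l:key} applies to $U_-$, $U_+$ and $\eta$. By \eqref{eq:comp}, $Z_-\le Z_i\le Z_+$ under any slow cooling. Theorem \ref{th:morse} now shows that $\mathbf P(|Z_i(t)|\ge R)\to0$, and that the distribution functions of $\pi^1$ and $\pi^2$ lie between those of $\pi^{U_+}$ and $\pi^{U_-}$. Therefore
\[
d_W(\pi^1,\pi^2)\le d_W(\pi^{U_-},\pi^{U_+})\le C\mathcal N(\eta).
\]
Take the infimum over $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Non-degenerate critical points are isolated, so there are at most countably many. A measure satisfying \eqref{eq:wolff} has no atoms. If it were carried by $\Crit U$, it would be carried by $\Deg U$. Hence $\cp(\Crit U)=0$. Apply Theorem \ref{th:stab} with $U_1=U$ and any admissible $U_2$ such that $\sgn U_2'=\sgn U'$, including $U_2=U$. The laws are tight as $t\to\infty$, and all limit laws coincide.
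\end{proof}

\section{Effective drift of small wells}\label{s:tools}

The construction will use monotone test functions $f$, and we work with their derivatives $p=|f'|$. At low temperature the force dominates wherever it is felt and $p>0$. So $p$ has to vanish where the force has the wrong sign, and $Bp$ has to be controlled at those points. The three lemmas of this section are independent of each other.

\subsection{A measure with a continuous potential}

By \cite{MPV05}, a set of positive capacity carries a measure with bounded $T\mu$. We need continuity, and give a direct proof.

\begin{lemma}\label{l:cont}
If $\cp E>0$, then $E$ carries a non-zero finite positive measure $\mu$ whose support is Lebesgue-null and for which $T\mu$ has a continuous version.
\end{lemma}

\begin{proof}
Put $s=2-\alpha$. A compact set of positive length contains a compact null set of dimension greater than $s$ \cite[Chapter 8]{Mat95}, so we may assume that $E$ is null. Let $\mu_0$ be a probability measure on $E$ satisfying \eqref{eq:wolff}. Put $k_r(x)=k(x)\xi_0(2|x|/r)$, with $\xi_0$ as in the proof of Lemma \ref{l:key}.

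1.\ \emph{An $L^2$ estimate.} For $r'<r$ the kernel $l=k_{r'}-k_r$ is smooth, odd and supported in $[-r,r]$. It satisfies $|l(x)|\le C|x|^{-s}$ and $|l'(x)|\le C|x|^{-1-s}$. For a measure $0\le\mu\le\mu_0$, symmetrise the triple integral $\int(l*\mu)^2d\mu$. If the two gaps between three points are $u\le v$, the symmetrised integrand is one third of
\[
l(u)\,[l(u+v)-l(v)]+l(v)\,l(u+v).
\]
It vanishes for $v>r$. Since $s<1$, its modulus is at most $C(u^{1-s}v^{-1-s}+v^{-2s})\le Cv^{-2s}$. By \eqref{eq:wolff},
\[
\int(l*\mu)^2d\mu\le e(r):=C\iiint_{\diam\le2r}\diam^{-2s}\,d\mu_0^{\otimes3}\to0,\qquad r\to0 .
\]
The same bound holds for $\mu_0$ and for $\mu'=\mu_0-\mu$. As $l*\mu=l*\mu_0-l*\mu'$, we get $\int(l*\mu)^2d\mu'\le4e(r)$, and so
\begin{equation}\label{eq:L2}
\int(l*\mu)^2d\mu_0\le5e(r).
\end{equation}

2.\ \emph{A fixed point.} Choose $r_j\downarrow0$ with $5e(r_j)\le64^{-j}$, and let $l_j=k_{r_{j+1}}-k_{r_j}$. On the closed convex set $\{0\le h\le1\}\subset L^2(\mu_0)$ define
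\[
N(h)=\sum_{j\ge1}2^j\,|l_j*(h\mu_0)| .
\]
By \eqref{eq:L2} the $j$-th term has norm at most $4^{-j}$. Each term is a continuous map with precompact range, hence so is $N$. Schauder's theorem gives $h$ with $h=(1-N(h))_+$. The measure $\mu=h\mu_0$ has mass at least $2/3$, and $N(h)<1$ holds $\mu$-almost everywhere. By continuity, $|l_j*\mu|\le2^{-j}$ on $S=\supp\mu$. Thus $k_{r_j}*\mu$ converges uniformly on $S$, and it converges to $T\mu$ off $S$. Call the limit $G$.

3.\ \emph{Continuity.} The restriction of $G$ to $S$ is continuous. On each component of $\R\setminus S$, $G$ is continuous and decreasing, because $k$ decreases on both half-lines. Let $a$ be a finite endpoint of such a component. All mass near $a$ lies on one side of $a$, and $\mu\{a\}=0$. By monotone convergence, both $G(a)$ and the limit of $G$ at $a$ from within the component equal $\int k(a-y)\mu(dy)$. So $G$ is continuous and monotone on the closure of each component. Together with continuity on $S$, this gives continuity on $\R$.
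\end{proof}

\subsection{Flattening a test function near a point}

\begin{lemma}\label{l:flat}
Let $O$ be an open interval, $a\in O$ and $\eps>0$. Let $\mathcal P$ be a uniformly bounded family of non-negative functions in $C_c^\infty$ whose derivatives are uniformly bounded on $O$. Then there are smooth $q^+,q^-\ge0$, equal to $0$ near $a$ and to $1$ outside a compact subset of $O$, such that
\[
\pm B\big(p\,(q^\pm-1)\big)\ge-\eps\quad\text{on }\R,\qquad p\in\mathcal P .
\]
\end{lemma}

\begin{proof}
Take $a=0$. By reflection it suffices to find $q^+$. The function $H_0(x)=x+|x|^{\alpha-1}$ satisfies $AH_0\ge0$ in distributions, so $H_0(x)\le\mathbf EH_0(x+L(t))$ for all $t$. This inequality passes to $H_1(x)=\sup_{u\ge0}H_0(x-u)$ and to its mollifications. The function $H_1$ is non-decreasing, constant near $0$, and equal to $H_0$ outside a bounded interval. The derivative $q$ of a sufficiently fine mollification of $H_1$ therefore satisfies
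\[
q\ge0,\qquad q=0\text{ near }0,\qquad Bq\ge0,\qquad |q(x)-1|+|xq'(x)|\le C(1+|x|)^{\alpha-2}.
\]

Let $\omega\in C_c^\infty(O)$, $0\le\omega\le1$, equal $1$ near $0$. Put $u_\ell=q(\cdot/\ell)-1$ and $q^+=1+\omega u_\ell$. As $\ell\to0$, the function $(1-\omega)u_\ell$ and its derivative tend to zero uniformly. Since $Bu_\ell\ge0$, \eqref{eq:Bbound} gives $B(\omega u_\ell)\ge-o(1)$ uniformly. Finally,
\[
B(p\,\omega u_\ell)(x)=p(x)B(\omega u_\ell)(x)+\frac1\alpha\int[p(y)-p(x)]\,\Phi(y-x)\,\omega(y)u_\ell(y)\,dy .
\]
For $y\in\supp\omega$ and all $x$ we have $|p(y)-p(x)|\le C|y-x|$. The last integral is thus bounded by $C\int_{\supp\omega}|y-x|^{1-\alpha}|u_\ell(y)|\,dy$, which tends to zero uniformly in $x$.
\end{proof}

\subsection{Imitating a smooth drift}

A fine row of slightly asymmetric wells acts like a prescribed drift $v$. The same row serves for increasing and for decreasing test functions.

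\begin{lemma}\label{l:wells}
Let $I$ and $I'$ be compact intervals with $I\subset\inte I'$, and let $v\in C_c^\infty$ and $\eps>0$. Let $\mathcal P$ be a family of smooth non-negative functions supported in $I$ with uniformly bounded derivatives. There is a smooth function $\beta$ with only simple zeros and with the following property. For each $p\in\mathcal P$ and $\varsigma=\pm1$ there is a smooth $\tilde p\ge0$ such that $\{\tilde p>0\}\subset I'\cap\{\varsigma\beta>0\}$ and
\[
\varsigma B\tilde p\ge\varsigma(Bp+vp)-\eps\quad\text{on }\{\tilde p=0\}.
\]
\end{lemma}

\begin{proof}
Let $c_0=\sum_{j\in\mathbb Z}|j+\frac12|^{-1-\alpha}$. For small $h>0$ and $j\in\mathbb Z$ put
\[
m_j=jh,\qquad x_j=(j+\tfrac12)h,\qquad s_j=x_j-c_0^{-1}h^\alpha v(x_j).
\]
Since $\alpha>1$, we have $m_j<s_j<m_{j+1}$. Take $\beta$ negative on each $(m_j,s_j)$ and positive on each $(s_j,m_{j+1})$, with simple zeros. Consider
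\[
G(x)=\frac h\alpha\sum_jp(x_j)\,\Phi(s_j-x).
\]
We claim that, as $h\to0$, uniformly in $p\in\mathcal P$,
\begin{equation}\label{eq:G}
G-(Bp+vp)\to0\quad\text{uniformly on }h\mathbb Z\cup(\R\setminus\inte I').
\end{equation}

Outside $\inte I'$ the kernel is not singular and $p=0$, so there the claim is clear. Let $x=m_i$. With $x_j$ in place of $s_j$, the sum is the midpoint rule for the first integral in \eqref{eq:B}. Its integrand is $\mathcal O(u^{1-\alpha})$ and has derivative $\mathcal O(u^{-\alpha})$, so the error is $\mathcal O(h^{2-\alpha})$. Since $\Phi'(u)=-\alpha|u|^{-1-\alpha}$, moving $x_j$ to $s_j$ adds
\[
c_0^{-1}\sum_j(vp)(x_j)\,|j-i+\tfrac12|^{-1-\alpha}\big(1+\mathcal O(h^{\alpha-1})\big)=(vp)(m_i)+\mathcal O(h^{\alpha-1}).
\]
This proves \eqref{eq:G}. By \eqref{eq:B}, the functions $Bp$ are uniformly H\"older continuous with exponent $2-\alpha$. Fix $h$ so small that the error in \eqref{eq:G}, and the oscillation of $Bp+vp$ on intervals of length $h$, are both below $\eps/4$.

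Let $\varsigma=1$. Put $p^*=h\sum_jp(x_j)\phi_j$, where $\phi_j$ is a smooth probability density supported in $(s_j,s_j+\tau)$. For small $\tau$ we have $|Bp^*-G|\le\eps/4$ on the set in \eqref{eq:G}. The interval $[m_i,s_i]$ does not meet $\supp p^*$, so $Bp^*$ is non-decreasing on it. Hence
\[
Bp^*\ge Bp+vp-3\eps/4\quad\text{on }\{\beta\le0\}\cup(\R\setminus\inte I').
\]
We obtain $\tilde p$ by adding to $p^*$ a small multiple of a smooth non-negative function which is positive exactly on $\{\beta>0\}\cap\inte I'$.

For $\varsigma=-1$, place $\phi_j$ in $(s_j-\tau,s_j)$ and use $Bp^*\le Bp^*(m_i)$ on $[s_{i-1},m_i]$.
\end{proof}

\section{Oscillation in the positive capacity regime}\label{s:div}

\subsection{Construction of the potential}

\begin{proposition}\label{p:main}
Let $\mu$ be a non-zero finite positive measure with compact Lebesgue-null support $S\subset(-R,R)$ and with continuous $T\mu$. Let $p^+,p^-\ge0$ be continuous, compactly supported in $(-R,R)$ and positive on $S$. Suppose that the two functions $T\mu\pm p^\pm$ are smooth, and define the bounded continuous functions
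\[
\varphi^\pm=B(T\mu\pm p^\pm).
\]
Then for every $\eps>0$ there is an admissible $U$ with $\Crit U\subset(-R,R)$ and $\Deg U=S$ such that, under every slow cooling and for both signs,
\[
\liminf_{t\to\infty}\mathbf E\varphi^\pm(Z(t))\le5\eps .
\]
\end{proposition}

\begin{proof}
Let $\rho(x)$ be the distance from $x$ to $S$. Choose $d_0>0$ and $\omega\in C_c^\infty$, $0\le\omega\le1$, such that $\omega=1$ on $\{\rho\le2d_0\}$ and $p^\pm>0$ on $\supp\omega$. Choose $\Lambda\ge2$ with $2/\Lambda\le p^\pm\le\Lambda-1$ on $\supp\omega$. We may assume $\eps\le1/\Lambda$. For $n\ge1$ put
\[
M_n=\Lambda\Big(1+\Lambda\sum_{j<n}M_j\Big),\qquad \eps_n=\frac{2^{-n}\eps}{\Lambda M_n}.
\]
In statements about the index $n$, the symbol $\varsigma$ denotes the sign $(-1)^n$.

1.\ \emph{Layers of alternating smooth drift.} We choose inductively $0\le v_n\in C_c^\infty$ and $0<d_n\le d_{n-1}/2$ such that $\supp v_n\subset\{d_n<\rho<d_{n-1}\}$ and $e_n=Tv_n-T\mu$ satisfies
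\begin{equation}\label{eq:en}
\|e_n\|_\infty\le\eps_n,\qquad |e_n'|\le\eps_n\ \text{ on }\{\rho\ge d_{n-1}\},\qquad \|B((1-\omega)e_n)\|_\infty\le\eps_n .
\end{equation}
To find $v_n$, first mollify $\mu$ at a small scale, obtaining a density $v$. As $T\mu$ is uniformly continuous, and smooth off $S$, the first two quantities in \eqref{eq:en} become arbitrarily small. Then multiply $v$ by a cutoff which vanishes near $S$ and equals $1$ on $\{\rho\ge\tau\}$. The length $\ell$ of $\{\rho\le\tau\}$ tends to zero with $\tau$. The cutoff changes $Tv$ by $\mathcal O(\ell^{\alpha-1})$, and changes its derivative on $\{\rho\ge d_{n-1}\}$ by $\mathcal O(\ell)$. The third quantity is controlled by the first two through \eqref{eq:Bbound}. Finally take $d_n$ small, with $2d_n$ different from the lengths of all gaps of $S$.

Define
\[
u_n=\Lambda\sum_{j<n}M_jv_j-\frac{M_n}\Lambda v_n,\qquad
\bar e_n=\Lambda\sum_{j<n}M_je_j-\frac{M_n}\Lambda e_n,\qquad
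p_n=p^\varsigma+\varsigma\omega\bar e_n .
\]
By \eqref{eq:en}, $|\bar e_n|\le\eps$. So $p_n\ge0$ everywhere, and $1/\Lambda\le p_n\le\Lambda$ on $\supp\omega$. The $p_n$ are uniformly bounded and supported in a common compact subset of $(-R,R)$. Their derivatives are uniformly bounded on compact subsets of $\R\setminus S$, again by \eqref{eq:en}.

The coefficients in $\bar e_n$ add up to $-1$, so $\bar e_n=T\mu+Tu_n$ and
\[
\varsigma p_n=(T\mu+\varsigma p^\varsigma)+Tu_n-(1-\omega)\bar e_n .
\]
Thus $p_n$ is smooth and $\varsigma Bp_n\ge\varphi^\varsigma+u_n-\eps$. The drift $\bar b_n=\sum_{j\le n}(-1)^jM_jv_j$ satisfies $\varsigma\bar b_np_n\ge-u_n$. Hence
\begin{equation}\label{eq:s1}
\varsigma(Bp_n+\bar b_np_n)\ge\varphi^\varsigma-\eps\quad\text{on }\R .
\end{equation}

2.\ \emph{Separating the layers.} Call the finitely many points of $\{\rho=d_j\}$, $j\ge1$, the \emph{junctions of level $j$}. The junctions cut $[-R,R]\setminus S$ into compact intervals, which we call \emph{tiles}. A tile has generation $1$ if $\rho\ge d_1$ on it, and generation $j\ge2$ if $d_j\le\rho\le d_{j-1}$ on it. Each generation is finite.

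Surround the junctions $a$ by disjoint open intervals $O_a$ whose closures avoid $S$ and all $\supp v_j$. Apply Lemma \ref{l:flat} to the family $\{p_n\}$ at each junction, with tolerances whose sum is at most $\eps$. Let $\bar p_n$ be the product of $p_n$ and the functions $q_a^\varsigma$ over all junctions of level at most $n$. Then $\bar p_n=p_n+\sum_ap_n(q_a^\varsigma-1)$ and $\bar b_n\bar p_n=\bar b_np_n$. By \eqref{eq:s1},
\begin{equation}\label{eq:s2}
\varsigma(B\bar p_n+\bar b_n\bar p_n)\ge\varphi^\varsigma-2\eps\quad\text{on }\R .
\end{equation}

3.\ \emph{Filling the tiles with wells.} Let $J$ be a tile of generation $j$. The functions $\bar p_n\mathbb I_J$, $n\ge j$, are smooth, have uniformly bounded derivatives, and are supported in a common compact interval $I_J\subset\inte J$. On $J$ we have $\bar b_n=(-1)^jM_jv_j$ for all $n\ge j$. Apply Lemma \ref{l:wells} to this family and this drift, with a slightly larger interval $I_J'\subset\inte J$, and with tolerances whose sum over all tiles is at most $\eps$. We obtain a function $\beta_J$, which does not depend on $n$, and functions $\tilde p_{n,J}$ for the sign $\varsigma$.

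Choose a smooth function $\beta$ on $\R\setminus S$ with only simple zeros, equal to $\beta_J$ on every $I_J'$ and to $-x^3$ for $|x|\ge R$. Set
\[
\hat p_n=\bar p_n\,\I{\rho<d_n}+\sum_{J\text{ of generation}\le n}\tilde p_{n,J}.
\]
This is a non-negative function in $C_c^\infty$ which vanishes near $\{\rho=d_n\}$. On the set $\Omega_n=\{\rho\ge d_n,\ \hat p_n>0\}$ we have $\varsigma\beta>0$. Outside $\Omega_n$ all $\tilde p_{n,J}$ vanish. Summing the inequalities of Lemma \ref{l:wells} and using \eqref{eq:s2}, we get
\begin{equation}\label{eq:s3}
\varsigma B\hat p_n\ge\varphi^\varsigma-3\eps\quad\text{on }\R\setminus\Omega_n .
\end{equation}

4.\ \emph{Choosing the depths.} Take smooth $0\le\chi_n\le1$ such that $\chi_n=1$ on $\{\rho\ge d_n\}$, $\supp\chi_n\subset\{\rho>d_{n+1}\}$, and $\chi_n\hat p_n=0$ on $\{\rho<d_n\}$. We shall put
\[
b_n=\sum_{j\le n}a_j\chi_j\beta,\qquad b=\lim_{n\to\infty}b_n,\qquad U'=-b,
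\]
with amplitudes $a_j>0$ chosen inductively.

Suppose $a_1,\dots,a_n$ are given. Then $\varsigma b_n\hat p_n$ is non-negative, and positive on the bounded set $\Omega_n$. By \eqref{eq:s3}, the set $\{\varsigma B\hat p_n\le\varphi^\varsigma-4\eps\}$ is a compact subset of $\Omega_n$. So there is $K_n\ge n$ with
\[
\varsigma(B\hat p_n+Kb_n\hat p_n)\ge\varphi^\varsigma-4\eps\quad\text{on }\R,\qquad K\ge K_n .
\]
Put $K_n'=K_n\exp(n(1+\|\hat p_n\|_1))$. The amplitudes are chosen so small that, for every $n$,
\[
a_n\big(1+\|\chi_n\beta\|_{C^n[-R,R]}\big)\le2^{-n},\qquad
a_nK_j'\,\|\chi_n\beta\hat p_j\|_\infty\le2^{-n}\eps\quad\text{for all }j<n .
\]

By the first condition $b$ is smooth, and all its derivatives vanish on $S$. Off $S$ it is a positive smooth multiple of $\beta$, and for $|x|\ge R$ it is a positive constant multiple of $-x^3$. Hence $U$ is admissible, $\Crit U\subset(-R,R)$ and $\Deg U=S$. By the second condition,
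\begin{equation}\label{eq:s4}
\varsigma(B\hat p_n+Kb\,\hat p_n)\ge\varphi^\varsigma-5\eps\quad\text{on }\R,\qquad K_n\le K\le K_n' .
\end{equation}

5.\ \emph{Cooling.} Fix $\theta<1/\alpha$, $\lambda$ and $x_0$, and put $K(t)=(\lambda+t)^{\alpha\theta}$. For large $n$, let $[t_n,t_n']\subset[0,\infty)$ be the time interval on which $K_n\le K(t)\le K_n'$. Then $t_n\to\infty$. Apply It\^o's formula to the bounded function $f_n(x)=\varsigma\int_{-\infty}^x\hat p_n$. The generator of $Z$ at time $t$ is $K(t)^{-1}A+b\,\partial_x$, so \eqref{eq:s4} yields
\[
\|\hat p_n\|_1\ge\mathbf Ef_n(Z(t_n'))-\mathbf Ef_n(Z(t_n))\ge\int_{t_n}^{t_n'}\big(\mathbf E\varphi^\varsigma(Z(t))-5\eps\big)\frac{dt}{K(t)} .
\]
Since $\alpha\theta<1$,
\[
\int_{t_n}^{t_n'}\frac{dt}{K(t)}\ge\int_{t_n}^{t_n'}\frac{dt}{\lambda+t}\ge\ln\frac{K_n'}{K_n}=n(1+\|\hat p_n\|_1).
\]
Therefore $\mathbf E\varphi^\varsigma(Z(t))\le5\eps+1/n$ for some $t\in[t_n,t_n']$. Let $n\to\infty$ along even and along odd integers.
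\end{proof}

\subsection{An arbitrary set of positive capacity}

\begin{proof}[Proof of Theorem \ref{th:div}]
Take $\mu$ from Lemma \ref{l:cont}, with support $S\subset E$. The function $G=g*\mu$ has derivative $T\mu$ and tends to $+\infty$ at infinity. Off $S$ it is smooth and satisfies $AG=0$. Fix $y_0>\max_SG$. Let $\Xi$ be smooth and convex, with $\Xi=0$ on $(-\infty,y_0]$ and $\Xi'=1$ on $[y_0+1,\infty)$. Then $u=(\Xi\circ G)'$ is smooth, and $T\mu-u$ has compact support.

The continuous function $\varphi=Bu=A(\Xi\circ G)$ is strictly positive. At points of $S$ this holds because $\Xi\circ G$ is non-negative, vanishes near $S$ and is not identically zero. For $x\notin S$ we subtract $\Xi'(G(x))AG(x)=0$ and obtain
\[
\varphi(x)=\int\Big[\Xi(G(x+y))-\Xi(G(x))-\Xi'(G(x))\big(G(x+y)-G(x)\big)\Big]\nu(dy).
\]
This is positive, since $\Xi$ is convex and is not affine on the range of $G$.

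Choose $0\le p_0\in C_c^\infty$ with $p_0>|T\mu-u|$ on $S\cup\supp(T\mu-u)$, and choose $R$ with $\supp p_0\subset(-R,R)$. Put $p^\pm=p_0\mp(T\mu-u)$. Then $T\mu\pm p^\pm=u\pm p_0$ is smooth and $\varphi^++\varphi^-=2\varphi$. Apply Proposition \ref{p:main} with $5\eps<\min_{[-R,R]}\varphi$.

Suppose that the law of $Z(t)$ converges under some slow cooling. By Theorem \ref{th:stab} its limit $\pi^*$ is carried by $[-R,R]$. The proposition gives $\int\varphi^\pm d\pi^*\le5\eps$ for both signs. Hence $\int\varphi\,d\pi^*\le5\eps$, a contradiction.
\end{proof}

\subsection{Oscillation of almost all the mass}

\begin{proof}[Proof of Theorem \ref{th:osc}]
Choose $d\in(0,\delta/4)$ with $(2d)^{-\alpha}/\alpha>1/\delta$, and put $O=(-1+d,1-d)$. Take a smooth probability density supported in $(-1+d,-1+2d)$. Add a small multiple of a smooth non-negative function which is positive exactly on $O$. By \eqref{eq:B}, the sum $p$ satisfies
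\[
\{p>0\}=O,\qquad Bp>1/\delta\ \text{ on }[-1,-1+d],\qquad Bp>-1\ \text{ on }[1-d,1].
\]
Let $\Psi$ be continuous and non-increasing, equal to $1/\delta$ on $(-\infty,1-\delta]$ and to $-1$ on $[1-d,\infty)$. Then $\{x\in[-1,1]:Bp(x)\le\Psi(x)\}$ is a compact subset of $O$.

Apply Lemma \ref{l:cont} to the Cantor set $E_\gamma$ with $\gamma=1$, and rescale. For any $r>0$ this gives a probability measure $\mu_0$ on $[-r,r]$ with continuous $T\mu_0$ and with support of dimension at most $2-\alpha$. If $r$ is small, there is $0\le W\in C_c^\infty$ such that the set $Q=\supp W+[-r,r]$ lies in $O$ and $v=W*\mu_0$ satisfies
\begin{equation}\label{eq:Psi}
(Bp)(\pm x)+v(x)\ge\Psi(\pm x),\qquad |x|\le1 .
\end{equation}
Indeed, it suffices to take $W$ equal to a large constant on a sufficiently large compact subinterval of $O$.

Let $\mu=h\sum_jW(jh)\,\delta_{jh}*\mu_0$ and $e=Tv-T\mu$. The continuous function $T\mu$ is a Riemann sum for $Tv=W*T\mu_0$. So, as $h\to0$, $e\to0$ uniformly on $\R$, and $e'\to0$ uniformly outside any neighbourhood of $Q$. Fix $\omega\in C_c^\infty(O)$ equal to $1$ near $Q$, and set $p^\pm(x)=p(\pm x)\pm\omega(x)e(x)$. For small $h$ these functions are non-negative, and positive on $Q$. Moreover,
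\[
T\mu\pm p^\pm=\pm p(\pm\,\cdot)+Tv-(1-\omega)e
\]
is smooth. By \eqref{eq:Bbound} and \eqref{eq:Psi}, for small $h$ we have $\varphi^\pm(x)\ge\Psi(\pm x)-\delta/2$ on $[-1,1]$.

Apply Proposition \ref{p:main} with $R=1$ and $\eps=\delta/10$. By Theorem \ref{th:stab}, $\mathbf P(|Z(t)|\ge1)\to0$. Hence $\liminf_t\mathbf E\Psi(\pm Z(t))\le\delta$. Since $\Psi(x)\ge(1+1/\delta)\I{x\le1-\delta}-1$,
\[
\liminf_{t\to\infty}\mathbf P(\pm Z(t)\le1-\delta)\le\frac{1+\delta}{1+1/\delta}=\delta .
\]
This gives both inequalities of the theorem.

The critical set is the union of $\supp\mu$ and a countable set, so its dimension is at most $2-\alpha$. Since $\delta<1/2$, the law of $Z(t)$ does not converge. By Theorem \ref{th:conv} the critical set has positive capacity, so its dimension equals $2-\alpha$.
\end{proof}

\section{Conclusion and discussion}

For $1<\alpha<2$ we have identified the compact sets on which the non-degeneracy assumption of the slow cooling theorem can be dropped. Convergence holds in every admissible potential whose degenerate critical points form a set of finite $(2-\alpha)$-dimensional measure, and in particular in every admissible analytic potential. Dimension alone does not decide the matter. The Cantor sets $E_\gamma$ all have dimension $2-\alpha$, yet degeneracy on $E_\gamma$ is harmless for $\gamma\le1/2$ and can destroy convergence for $\gamma>1/2$.

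These results bear on the use of cooled L\'evy flights to explore an unknown landscape. By \eqref{eq:stab}, unresolved details on a set of small capacity have little effect on the limit law, however many wells there are. By Theorem \ref{th:osc}, smoothness alone does not guarantee that the observed distribution ever stabilises.

The criterion concerns sets rather than individual potentials: we do not claim that convergence fails for every $U$ with $\cp(\Deg U)>0$. We have also restricted ourselves to one dimension, to polynomial cooling and to $\alpha>1$. The last condition enters the construction through the local integrability of $k$ and through the shifts of size $h^\alpha\ll h$ in Lemma \ref{l:wells}, so our examples say nothing about smaller stability indices.

\end{document}
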